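# Pool Formation with Arbitrary Stakes: The Price of Stability of the Shapley Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pool formation game of Kiayias, Koutsoupias, Markakis and Tsamopoulos. A pool earns a unit reward when its stake reaches a threshold $h$, every player holds less than $h$, and rewards are split by the Shapley value. They bound the Price of Stability, measured by the number of pools, by $4/3+\epsilon$ under two assumptions: every atomic player holds more than $h/4$, and the ocean of negligible players is sufficiently large.

We first remove the assumption on the stakes. If the mass of the ocean is at least ten times the total atomic stake plus $4h$, there is a Sybil-proof equilibrium with at least $\lfloor 3M/(4h)\rfloor$ pools, where $M$ is the total stake. This guarantee is best possible. We also remove both assumptions at once, at the cost of a larger constant. The Price of Stability of every game is at most $4$, and it is at most $2/\ln 2+o(1)\approx 2.89$ as the optimal number of pools grows. Finally, in the atomic model with integer stakes and threshold and sufficiently many unit players, we lower the known bound from $2$ to $4/3+\epsilon$ and allow the large players to have different stakes.

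## 1 Introduction

In a Proof of Stake protocol, a participant whose stake is too small to run a validator has to join forces with others. The rule that divides a pool's income then determines which pools are stable, and so how many independent pools maintain the ledger.

Kiayias et al. [2025] proposed the Shapley value for this role. They analyzed it in oceanic games, where finitely many atomic players coexist with a continuum of negligible ones. Their main theorem (Theorem 3.2 there) says that some equilibrium has, up to a factor $4/3+\epsilon$, as many pools as the best partition. It assumes that all atomic stakes lie in $(h/4,h)$ and that the ocean is sufficiently large. For the purely atomic model they prove a bound of $2$, assuming that there are many unit players and that all other players have one common stake. They ask whether different large stakes can be handled, and whether $2$ can be lowered.

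A protocol designer, however, does not choose the stake distribution. Stakes come in all sizes, and negligible players may hold little of the total. The results above give no guarantee in these situations.

### 1.1 Our contribution

We address the following question.

*How much decentralization does the Shapley scheme guarantee when the stakes are arbitrary?*

As in the original model, every stake is below $h$. Let $B$ be the total atomic stake, $L$ the mass of the ocean, and $M=B+L$.

We first show that the constant $4/3$ needs no lower bound on the stakes. If $L\ge 10B+4h$, there is an equilibrium with at least $\lfloor 3M/(4h)\rfloor$ pools (Theorem 3.1), and this count cannot be improved. The condition does not involve the number of atomic players, so many of them may have to share a pool. These equilibria also resist Sybil attacks (Theorem 4.1).

Next, we answer both questions about the atomic model. For integer stakes and threshold, and with sufficiently many unit players, the Price of Stability is at most $\lfloor 4h/3\rfloor/h+\epsilon$ (Theorem 3.4). No constant below $4/3$ works for all $h$.

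Finally, we drop every assumption on the small players. Every game, with or without an ocean, has Price of Stability at most $4$. The bound improves to $2/\ln 2+\epsilon$ when the optimal number of pools is large enough (Theorem 3.6). We do not determine the optimal constants in this generality.

### 1.2 Related work

The closest work is that of Kiayias et al. [2025], whose numbering we cite from the arXiv version. From it we take the model, the instance showing that $4/3$ is necessary, and the idea of surrounding each large player by small ones until the rewards of the small players are balanced. We know of no later improvement of their bounds. Oceanic games are due to Milnor and Shapley [1978]. Cao and Yang [2009] study the atomic game with proportional sharing, under the name of selfish bin covering.

The potential of the Shapley value is due to Hart and Mas-Colell [1989], and we write it in the integral form that comes from the multilinear extension of Owen [1972]. It is well known that Shapley sharing yields potential games [Ui 2000; Kollias and Roughgarden 2015], and that optimizing a potential can bound the Price of Stability [Anshelevich et al. 2008]. Augustine et al. [2010] give efficiency bounds for coalition formation under Shapley sharing with submodular values. Threshold values are not submodular, and the potential of a winning pool can be arbitrarily small or arbitrarily large compared with its reward. We therefore need a different comparison between potential and welfare.

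## 2 Model and definitions

### 2.1 Players, pools and rewards

There are $n$ atomic players with stakes $a_i\in(0,h)$, and an ocean of mass $L\ge0$. We put $B=\sum_i a_i$ and $M=B+L$, and assume $M\ge h$. We write $a(A)=\sum_{i\in A}a_i$ and $x_+=\max(x,0)$.

**Pools.** A pool $S=(A,k)$ consists of a set $A$ of atomic players and an ocean mass $k\ge0$. Its stake is $m(S)=a(A)+k$. If $m(S)\ge h$, the pool is *winning* and earns $1$. Otherwise it earns $0$.

**The Shapley scheme.** Each $i\in A$ arrives at an independent uniform time $U_i\in[0,1]$, and the ocean arrives at constant speed. The stake present at time $t$ is
$$X_S(t)=kt+\sum_{i\in A}a_i\mathbf 1[U_i\le t].$$
An atomic player receives the probability that her arrival takes $X_S$ from below $h$ to at least $h$. The ocean shares the rest evenly. Its reward per unit of stake is the *rate* of the pool. For a winning pool without ocean, the rate is the limit as $k\downarrow0$, which is $0$.

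### 2.2 Equilibria and Price of Stability

A partition $\Pi$ into winning pools is an *equilibrium* if no player gains by joining another pool or opening her own. Opening a pool never helps, since all stakes are below $h$. An ocean player does not affect the rates, so she simply compares them.

Let $W(\Pi)$ be the number of winning pools of $\Pi$, and let $OPT$ be its maximum over all partitions. The *Price of Stability* (PoS) is the minimum of $OPT/W(\Pi)$ over all equilibria. Clearly $OPT\le M/h$.

## 3 Analysis of the Shapley scheme

Except in Section 3.3 and Appendix A.1, the proofs and lemmas use the normalization $h=1$. Two technical lemmas are proved in the Appendix.

### 3.1 Formulas for rewards and rates

A newcomer with stake $b$ who joins $S=(A,k)$ receives
$$J_S(b)=\int_0^1\Pr[1-b\le X_S(t)<1]\,dt.\tag{1}$$
In particular, a member $i$ of $S$ receives $J_{S-i}(a_i)$.

Suppose $k>0$. At an independent uniform time, $X_S$ has density
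$$g_S(x)=\frac1k\sum_{T\subseteq A:\ 0<\tau_T\le1}\tau_T^{|T|}(1-\tau_T)^{|A\setminus T|},\qquad \tau_T=\frac{x-a(T)}k.\tag{2}$$
The summand for $T$ is the probability that exactly the players of $T$ have arrived by time $\tau_T$. In that event it is the ocean that brings $X_S$ to level $x$. So $k\,g_S(x)$ is the probability that the ocean is pivotal for threshold $x$. It follows that the rate of a winning pool is $g_S(1)$, that $0\le g_S\le1/k$, and that $J_S(b)=\int_{1-b}^1g_S$. Since either the ocean or an atomic player is pivotal,
$$k\,g_S(x)+\sum_{i\in A}\int_{x-a_i}^x g_{S-i}(y)\,dy=1\qquad\text{for }0<x\le m(S).\tag{3}$$

### 3.2 The Price of Stability with a large ocean

We start with an exact form of the lower bound of Kiayias et al. [2025].

**Claim 1.** *If there is a single atomic player, with stake $2h/3$, and $M\ge4h/3$, then no equilibrium has more than $\lfloor 3M/(4h)\rfloor$ pools.*

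*Proof.* Consider an equilibrium with at least two pools. The ocean-only pools have a common stake $l$. The pool of the atomic player has ocean mass $k\ge1/3$ and rate $1/l$. If $k\le1$, then (2) gives $l=3k^2$. Her incentive constraint $1-\frac1{3k}\ge\frac2{3l}$ then gives $k\ge2/3$. If $k>1$, then $l=k^2/(k-2/3)\ge8/3$. In both cases every pool has stake at least $4/3$. ∎

The main result of this subsection matches this count for arbitrary stakes.

**Theorem 3.1.** *Let the atomic stakes be arbitrary in $(0,h)$, and let $\nu=\min\{n,\,8B/h+1\}$. Suppose that $M\ge\frac43(\nu+2)h$, which holds in particular if $L\ge10B+4h$. Then there is an equilibrium with at least $\lfloor 3M/(4h)\rfloor$ pools, and $\mathrm{PoS}\le\frac43+\frac{4h}M$.*

We will let players with little stake share pools in which the ocean is winning by itself. The next lemma describes such pools. Part (i) is a form of the "interior" case of Milnor and Shapley [1978].

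**Lemma 3.2.** *Let $s=a(A)$ and $R_A(k)=\int_0^\infty e^{-kz}\prod_{i\in A}(1-a_iz)\,dz$.*

*(i) If $s<x\le k$, then $g_{(A,k)}(x)=R_A(k)$.*

*(ii) If $s\le1/2$, then $R_A(1)\ge1-s$ and $R_A$ decreases strictly to $0$ on $[1,\infty)$. Moreover, $R_{A-i}(k)\ge R_A(k)$ for all $i\in A$ and $k\ge1$.*

*Proof.* Integration by parts gives
$$kR_A=1-\sum_{i\in A}a_iR_{A-i}.\tag{4}$$
If $s<x\le k$, then $(x-a_i,x]\subseteq(s-a_i,k]$. Comparing (3) with (4) therefore proves (i) by induction on $|A|$.

For (ii), let $k\ge1$. By (i), $0\le R_{A'}\le1/k$ for all $A'\subseteq A$. Hence (4) gives $R_A\ge(k-s)/k^2$. Put $D_A=-dR_A/dk$. Differentiating (4) gives $kD_A=R_A-\sum_ia_iD_{A-i}$, and induction on $|A|$ yields
$$0\le\frac{k-2s}{k^3}\le D_A\le\frac1{k^2}.$$
In particular $D_A>0$ for $k>1$. Finally, the integral formula shows that $R_{A-i}-R_A=a_iD_{A-i}\ge0$. ∎

Fix a target rate $r\in[1/2,3/4]$, and put
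$$u(b)=1-\sqrt{r(1-b)}.$$
We use two kinds of winning pools, both of rate $r$.

**Light pools.** Here $s=a(A)\le1-r$, and $A$ may be empty. The ocean mass is the unique $k\ge1$ with $R_A(k)=r$. By Lemma 3.2, the density equals $r$ on $(s,1]$, and member $i$ receives $a_iR_{A-i}(k)\ge ra_i$.

**Heavy pools.** Here there is one atomic player, with stake $a>1-r$, and $k=\sqrt{(1-a)/r}\in(1-a,1)$. By (2),
$$g(x)=\frac{(k-x)_++(x-a)_+}{k^2}\qquad\text{for }0<x\le1,\tag{5}$$
so $g(1)=r$. The atomic player receives $(k-1+a)/k=u(a)$, and
$$u(a)-ra=\Big(\sqrt{r(1-a)}-\tfrac12\Big)^2+\tfrac34-r\ge0.$$

In both kinds of pool, every member earns at least $r$ per unit of stake. The rewards sum to $1$, so *every such pool has stake at most $1/r$*.

The next lemma controls deviations. Theorem 3.1 needs only the case $b'=b$. The general case is used in Section 4.

**Lemma 3.3.** *Let $S$ be a light or heavy pool, and let $0<b'\le b<1$. If $J_S(b')>rb'$, then $b'>1/2$ and $J_S(b')+r(b-b')\le u(b)$.*

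*Proof.* Put $c=1-b$ and $c'=1-b'$.

**Case 1: $S$ is light.** Since $g_S=r$ on $(s,1]$, the hypothesis forces $c'<s\le1/2$. Using $g_S\le1/k\le1$ and $s\le1-r$, we get
$$J_S(b')+r(b-b')\le r(1-s)+s-c\le1-r(1-r)-c.$$
This is at most $u(b)$, because $r(1-r)+c\ge r/4+c\ge\sqrt{rc}$.

**Case 2: $S$ is heavy.** The function (5) is convex and $g(1)=r$, so the hypothesis forces $g(c')>r$. As $g$ is nondecreasing on $[a,1]$, we have $c'<a$. Thus $(k-c')/k^2>r$, which gives
$$c'<k-rk^2\le\frac1{4r}\le\frac12 .$$
Also $g>r$ on $(0,c']$, so $J_S(b')+r(b-b')\le J_S(b)$.

Put $y=c/k$ and $z=rk=(1-a)/k$. Then $y+z<1$, $z\le3/4$ and $yz=rc$. Integrating (5) gives $J_S(b)=\frac12\big((1-y)^2+z^2\big)$. Hence
$$2\big(1-J_S(b)\big)=1-z^2+y(2-y)\ge(1-z^2)+y(1+z)\ge2\sqrt{y(1+z)(1-z^2)}.$$
For $z\le3/4$ we have $(1+z)(1-z^2)-z=1-z^2-z^3\ge1/64$. Therefore $1-J_S(b)\ge\sqrt{yz}=\sqrt{rc}$. ∎

*Proof of Theorem 3.1.* Start with each atomic player in her own group, and repeatedly merge two groups whose combined stake is at most $1/4$. At the end, each group is a singleton or has stake at most $1/4$. At most one group has stake at most $1/8$, so there are at most $\nu$ groups.

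For each $r\in[1/2,3/4]$, each group determines a light or a heavy pool. Its ocean mass is continuous and nonincreasing in $r$. This includes the point $r=1-a$ at which a singleton changes kind, since both formulas give $k=1$ there.

At $r=3/4$, these pools have total stake at most $4\nu/3\le M-8/3$. Add ocean-only pools of stake $4/3$ for as long as the total stays at most $M$. At least two are added, and less than $4/3$ of the stake remains. Every pool has stake at most $4/3$, so the number of pools exceeds $3M/4-1$. It is therefore at least $\lfloor3M/4\rfloor$.

Now lower $r$, keeping the groups and the number of pools fixed. At $r=1/2$, every ocean-only pool has grown by $2/3$ and no pool has shrunk. By continuity, for some $r\in[1/2,3/4]$ the pools use exactly the whole ocean.

All pools of this partition have rate $r$, so no ocean player moves. An atomic player with stake $b$ earns at least $rb$. If another pool offers her more than $rb$, Lemma 3.3 shows that $b>1/2\ge1-r$ and that the offer is at most $u(b)$. But then her own pool is heavy and pays her $u(b)$. So the partition is an equilibrium.

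Finally, $M\ge8/3$ gives $\mathrm{PoS}\le M/(3M/4-1)\le4/3+4/M$. ∎

### 3.3 The Price of Stability in the atomic model

In this subsection $L=0$ and $h\ge3$ is an integer. There are $n_s$ *small* players with stake $1$, and $n_b$ *large* players with arbitrary stakes in $\{2,\dots,h-1\}$.

**Claim 2.** *If $h=3c$ and there is a single large player, with stake $2c$, then $\mathrm{PoS}\ge\frac43-\frac1h-o(1)$ as $n_s\to\infty$.*

*Proof.* In an equilibrium, let her pool have $K$ members, and let another pool have $z$ members. If $K\le2c$, she earns $1-c/K\le1/2$, and she could earn $2c/(z+1)$ by moving. If $K>2c$, each small player in her pool earns $\max(c,K-2c)/(K(K-1))\le1/(4c)$, and could earn $1/(z+1)$ by moving. In both cases $z\ge4c-1$, while $OPT=\lfloor M/(3c)\rfloor$. ∎

**Theorem 3.4.** *In the atomic model above, let $l=\lfloor4h/3\rfloor+1$ and suppose that $n_s\ge(l-2)(n_b+l-1)$. Then there is an equilibrium with at least $\lfloor(M-n_b)/(l-1)\rfloor$ pools. In particular,*
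$$\mathrm{PoS}\le\frac{\lfloor4h/3\rfloor}h+\epsilon\le\frac43+\epsilon$$
*when $n_s$ is sufficiently large in terms of $n_b$, $h$ and $\epsilon$.*

Consider a winning pool with $K$ members, of whom exactly one is large, with stake $a=h-d$. The number of small players who precede her is uniform on $\{0,\dots,K-1\}$, so she earns
$$\frac{\min(K,h)-d}{K}.\tag{6}$$
A newcomer has $i$ predecessors with probability $1/(K+1)$, for $0\le i\le K$. Given this, the large player is among them with probability $i/K$. So the stake preceding the newcomer equals $x\in\{0,\dots,h-1\}$ with probability
$$g(x)=\frac{(K-x)_++(x-a+1)_+}{K(K+1)}.\tag{7}$$
A newcomer with stake $h-c$ earns $\sum_{x=c}^{h-1}g(x)$.

We build the pool of a large player as follows. Start with her and $d$ small players, so that each member earns $1/(d+1)\ge1/l$. Then admit small players for as long as the newcomer earns at least $1/l$. A small member earns at most $1/K$, so the process stops with $K\le l$. Call the resulting pool *saturated*. Its small members earn at least $1/l$, and $g(h-1)<1/l$.

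The next lemma, proved in Appendix A.1, takes the place of Lemma 3.3.

**Lemma 3.5.** *A large player with stake $b$ earns at least $b/l$ in her saturated pool. She cannot gain by joining the saturated pool of another large player.*

*Proof of Theorem 3.4.* Give every large player a saturated pool. All its members earn at least $1/l$ per unit of stake. So it has stake at most $l$ and contains at most $l-2$ small players.

The number $n'$ of remaining small players is at least $(l-1)(l-2)$. They can therefore be divided into $\lfloor n'/(l-1)\rfloor$ pools of size $l-1$ or $l$. These pools are winning, since $l-1\ge h$.

Every small player earns at least $1/l$, and would earn at most $1/l$ by moving. A large player with stake $b$ would earn $b/(z+1)\le b/l$ by joining a pool of $z\ge l-1$ small players. Together with Lemma 3.5, this shows that the partition is an equilibrium. Since $n'\ge M-n_bl$, it has at least $\lfloor(M-n_b)/(l-1)\rfloor$ pools. ∎

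**Remark 1.** Kiayias et al. [2025, Section 3.3.3] state a lower bound of $3/2$ for $h=4$, one player with stake $2$, and many small players. Their argument takes the pools of small players to have size $l=6$, but size $l-1=5$ is also allowed. For example, the pool $(2,1,1,1)$ together with any number of pools of five small players is an equilibrium. By Theorem 3.4, the Price of Stability of those instances is at most $5/4+o(1)$.

### 3.4 The Price of Stability in arbitrary games

The constructions above need a supply of small players. Without one, the Price of Stability can be $2$, as Kiayias et al. [2025] show with stakes $(3,1,1,1,1,1)$ and $h=4$. We prove that it is always bounded.

**Theorem 3.6.** *For arbitrary stakes in $(0,h)$ and any ocean mass $L\ge0$, we have $\mathrm{PoS}\le4$. Moreover, for every $\epsilon>0$ there is $\kappa_0$ such that every game with $OPT\ge\kappa_0$ has $\mathrm{PoS}\le2/\ln2+\epsilon$.*

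Define the *potential* of a pool and of a partition by
$$v_S(t)=\Pr[X_S(t)\ge1],\qquad P(S)=\int_0^1\frac{v_S(t)}t\,dt,\qquad\Phi(\Pi)=\sum_{S\in\Pi}P(S).$$
The integral is finite because $v_S(t)\le|A|t$ for small $t$. Adding players to a pool never decreases $P$.

**Lemma 3.7.** *If $OPT\ge2$, some equilibrium maximizes $\Phi$ over all partitions, including those with losing pools.*

*Proof.* Expand $v_S$ according to the set $T$ of atomic players who have arrived. A set with $a(T)\ge1$ contributes to $P(S)$ an amount independent of $k$. A set with $a(T)<1$ contributes
$$\int_{\min(\tau_T,1)}^1t^{|T|-1}(1-t)^{|A\setminus T|}\,dt,\qquad\tau_T=\frac{1-a(T)}k,$$
where $\tau_T=\infty$ if $k=0$. So $P$ is continuous in $k\ge0$. If $k>0$ and $m(S)>1$, differentiating and comparing with (2) gives $\partial P/\partial k=g_S(1)$. This remains valid when some $\tau_T$ equals $1$, since then $T\ne A$ and the integrand vanishes at $1$.

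A partition has at most $OPT$ pools of positive potential, and merging the other pools into these does not decrease $\Phi$. By compactness, $\Phi$ attains its maximum. The maximum is positive, as $M\ge2$. So we may choose a maximizer $\Pi$ in which every pool has positive potential. Every such pool is winning. If it contains ocean, its stake exceeds $1$, since otherwise $v_S(t)=0$ for all $t<1$.

We have $v_{S+i}(t)-v_S(t)=t\Pr[1-a_i\le X_S(t)<1]$. By (1), $P(S+i)-P(S)=J_S(a_i)$. Hence a move of an atomic player changes $\Phi$ by exactly the change in her reward, and no such move is profitable at $\Pi$.

Ocean mass can be shifted in either direction between two pools that contain ocean. By maximality, these pools have equal derivatives $\partial P/\partial k$, that is, equal rates. Pools without ocean have rate $0$. So no ocean player moves either. ∎

For $p\in(0,1)$, the *$p$-sample* $S_p$ of a pool contains each of its atomic players independently with probability $p$, together with a fraction $p$ of its ocean. The following two estimates connect the potential to the number of pools.

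**Lemma 3.8.** *(i) If $m(S)\ge2$, then $P(S)\ge\ln2$, with strict inequality if $m(S)>2$.*

*(ii) For every pool, $\mathbb E\,P(S_p)\ge P(S)+\ln p$.*

*Proof.* (i) The stake that has not arrived by time $t$ has the same distribution as $X_S(1-t)$. Either this stake or $X_S(t)$ is at least $1$, so $v_S(t)+v_S(1-t)\ge1$. Therefore
$$P(S)\ge\int_0^{1/2}\Big(\frac{v_S(t)}t+\frac{1-v_S(t)}{1-t}\Big)dt=\ln2+\int_0^{1/2}v_S(t)\Big(\frac1t-\frac1{1-t}\Big)dt .$$
The last integral is nonnegative. It is positive if $m(S)>2$, because $v_S(t)>0$ for $t>1/m(S)$.

(ii) Averaged over the sample, $X_{S_p}(t)$ is distributed as $X_S(pt)$. Hence
$$\mathbb E\,P(S_p)=\int_0^p\frac{v_S(t)}t\,dt\ge P(S)-\int_p^1\frac{dt}t=P(S)+\ln p.\qquad∎$$

For large games we need one more lemma, proved in Appendix A.2.

**Lemma 3.9.** *Fix $p\in(0,1)$. Let $Y$ be the largest number of disjoint winning pools contained in the $p$-sample of the whole population. Then $\mathbb E\,Y\ge(p-o(1))\,OPT$ as $OPT\to\infty$, uniformly over all games.*

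*Proof of Theorem 3.6.* Write $\kappa=OPT$. If $\kappa=1$, the grand coalition is an optimal equilibrium. Otherwise, let $\Pi$ be given by Lemma 3.7, and put $W=W(\Pi)$.

Take an optimal partition into $\kappa$ winning pools and merge its pools in pairs, forming one triple if $\kappa$ is odd. Lemma 3.8(i) shows that
$$\Phi(\Pi)>\tfrac12(\kappa-1)\ln2 .$$
Next, split a pool $S\in\Pi$ into a $\frac12$-sample and its complement, which is also a $\frac12$-sample. No split increases $\Phi$, so Lemma 3.8(ii) gives $P(S)\ge2(P(S)-\ln2)$. Thus $P(S)\le2\ln2$ for every $S\in\Pi$, and $\Phi(\Pi)\le2W\ln2$. The two bounds give $4W>\kappa-1$, and hence $\kappa\le4W$.

For the second statement, remove from the pools of $\Pi$ a $p$-sample of the whole population. What remains of each pool is a $(1-p)$-sample of it. By Lemma 3.8(ii), the expected loss of potential is at most $-W\ln(1-p)$. The removed players can form $\lfloor Y/2\rfloor$ new pools of stake at least $2$, each with potential at least $\ln2$. Since $\Pi$ maximizes $\Phi$, Lemma 3.9 gives
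$$-W\ln(1-p)\ge\frac{\ln2}2(\mathbb E\,Y-1)\ge\frac{\ln2}2\,(p-o(1))\,\kappa .$$
Choose $p$ so small that $-\ln(1-p)/p$ is close to $1$, and then take $\kappa$ large. ∎

**Remark 2.** Maximizers of $\Phi$ cannot give a constant below $e\approx2.718$. If there are no atomic players, $W$ equal winning pools have potential $W\ln(L/W)$, which is largest at $W\approx L/e$.

## 4 Sybil resilience

Following Kiayias et al. [2025], a *Sybil strategy* of an atomic player divides her stake into portions and places them in distinct existing pools, possibly including her own. Her payoff is the sum of their rewards. A partition is *Sybil-proof* if no such strategy is profitable. They established this property for their oceanic equilibria, and it continues to hold for arbitrary stakes.

**Theorem 4.1.** *The equilibria constructed in Theorem 3.1 are Sybil-proof.*

*Proof.* Let player $i$ have stake $b$.

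**Case 1: her pool $(A,k)$ is light.** Then $b\le1/2$. By Lemma 3.3, every portion placed elsewhere earns at most $r$ per unit. By Lemma 3.2, a portion left in her own pool earns $R_{A-i}(k)\ge r$ per unit, as her whole stake did. So she does not gain.

**Case 2: her pool is heavy.** By Lemma 3.3, a portion $b'$ placed elsewhere earns at most $rb'$, or else $b'>1/2$ and it earns at most $u(b')$. In the latter case $1-b'\le r$, so $u(b')\le b'$. Thus no portion placed elsewhere earns more than its stake.

Suppose that a portion $b_0$ left in her own pool earns a positive reward. This reward is
$$\frac{k-1+b_0}k=u(b)-\frac{b-b_0}k\le u(b)-(b-b_0),$$
so her total is at most $u(b)$.

Otherwise her own pool pays her nothing. At most one portion earns more than $r$ per unit, since such a portion exceeds $1/2$. If there is one, Lemma 3.3 bounds her total by $u(b)$. If there is none, her total is at most $rb\le u(b)$. ∎

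## 5 Conclusions

For stakes below the threshold, our findings on the Shapley scheme are as follows.

1. If $L\ge10B+4h$, there is a Sybil-proof equilibrium with at least $\lfloor3M/(4h)\rfloor$ pools, and this guarantee is exact.
2. In the atomic model with integer stakes and threshold, the worst-case Price of Stability in the limit of many unit players is also $4/3$.
3. In every game the Price of Stability is at most $4$, and it is at most $2/\ln2+o(1)$ as $OPT\to\infty$.

### 5.1 Future work

The worst-case Price of Stability over all games lies between $2$ and $4$. As $OPT\to\infty$, it lies between $4/3$ and $2/\ln2$. Both gaps remain open. By Remark 2, a general bound below $e$ would have to use equilibria that do not maximize the potential. We also do not know whether a Sybil-proof equilibrium with a constant fraction of $OPT$ pools exists in every game.

## A Missing proofs from Section 3

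### A.1 Proof of Lemma 3.5

Put
$$w=l-h=\lfloor h/3\rfloor+1,\qquad\lambda=\frac{h(h-1)}l,\qquad\theta=h-1-\lambda=\frac{(h-1)w}l .$$
Since $3l\ge4h+1$, we have $l\le4w-1$. Since $w\le h$, we have $\theta\le\lambda$.

A saturated pool with $K$ members and large stake $h-d$ satisfies
$$dl<K(K+1),\qquad\text{and}\qquad d\ge\lambda\ \text{ if }K\ge h.\tag{8}$$
The first inequality follows from (7) and $g(h-1)<1/l$. For the second, the pool started with $d+1\le h-1$ members. It therefore admitted a newcomer when it had $h-1$ members, and that newcomer earned $d/(h(h-1))\ge1/l$.

For our player, put $c=h-b$, $j=(\theta-c)_+$ and $\eta=j(j+1)/(2\lambda)$. We show that moving pays her at most $(b+\eta)/l$, and that staying pays her at least this much.

**Step 1: the reward from moving.** Let the target pool have $K$ members and large stake $a=h-d$. She would earn $J=\sum_{x=c}^{h-1}g(x)$, a sum of $b$ terms.

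Suppose $K\ge h$. Then (7) gives $g(x)=g(h-1)+(a-1-x)_+/(K(K+1))$. By (8), $a-1\le\theta$. Also $K(K+1)\ge l\lambda$. Summing over $x$ gives $lJ\le b+\eta$.

Suppose $K\le h-1$. The function $g$ is convex, so if $g(c)\le1/l$ then $lJ\le b$. Assume therefore that $g(c)>1/l$. As $g$ is nondecreasing from $a-1$ onwards, we have $c<a-1$. Writing $\lambda_x=x(x+1)/l$, the inequality $g(c)>1/l$ becomes $c<K-\lambda_K$. Since $d\le\lambda_K$ by (8),
$$lJ=\frac{(K-c)(K-c+1)+d(d+1)}{2\lambda_K}\le F(K),$$
where
$$F(x)=\frac l2\Big(1-\frac cx\Big)\Big(1-\frac c{x+1}\Big)+\frac{\lambda_x+1}2 .$$
The function $F$ is increasing for real $x\ge c$. With $j_x=x-\lambda_x-c$, it can be rewritten as
$$F(x)=x+1-c+\frac{j_x(j_x+1)}{2\lambda_x}.$$
Let $x$ be the largest real number in $[K,h-1]$ with $j_x\ge0$. Either $j_x=0$, or $x=h-1$, in which case $j_x=j$ and $\lambda_x=\lambda$. In both cases $lJ\le F(x)\le b+\eta$.

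**Step 2: the reward from staying.** Now let $K$ be the number of members of her own pool. If $K\ge h$, she earns $b/K\ge b/l$ by (6). Moreover $c\ge\lambda\ge\theta$ by (8), so $\eta=0$ and we are done.

Assume $K\le h-1$, and put $s=w+c$ and $\Delta=w-c$. By (6) she earns $(b+\sigma)/l$, where
$$\sigma=s-cl/K .$$
We must show that $\sigma\ge\eta$. There are two possibilities.

- If $K\ge s$, then $\sigma\ge(s^2-4wc)/s=\Delta^2/s$.
- If $K=s-1-\gamma$ for an integer $\gamma\ge0$, then (8) gives $cl/K<K+1$, so $\sigma>\gamma$.

In both cases $\sigma\ge0$, which settles the case $j=0$.

Let $j>0$. Then $\theta>c\ge1$, which excludes $h=3$. For $h\ge4$ we have $l\le3h/2$, so $\lambda\ge2(h-1)/3$ and $\theta\le(h-1)/3$. As $c$ is an integer, $c\le(h-2)/3$. Hence $s-1=\lfloor h/3\rfloor+c\le\lambda$, and it suffices to prove that
$$2(s-1)\sigma\ge j(j+1).\tag{9}$$
We also record that
$$\Delta-j=w-\theta=\frac{w(w+1)}l>\frac{w+1}4.\tag{10}$$

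If $K\ge s$, then (9) follows from $\sigma\ge\Delta^2/s$, since $s\ge2$ and $\Delta>j+\frac12$.

It remains to treat $K=s-1-\gamma$. Consider the integer
$$\mu=s(s-1)-cl=\sigma K+s\gamma .$$
By (8), $\mu\ge1$, and $\mu\ge2s-1$ if $\gamma\ge1$. From $l\le4w-1$ and (10),
$$\mu\ge\Delta^2-w>(\Delta-2)^2+4j-3.\tag{11}$$
If $\gamma=0$, the left side of (9) equals $2\mu$. If $\gamma\ge1$, it is at least $\sigma(K+s)\ge\mu$, because $\sigma>\gamma$. We finish with three cases.

- *$j\ge2$.* Then $w=\Delta+c>3$, so $\Delta>j+1$ by (10). Now (11) gives $\mu>j^2+2j-2\ge j(j+1)$.
- *$j<2$ and $\gamma=0$.* Then $2\mu\ge2\max(1,4j-3)\ge j(j+1)$.
- *$j<2$ and $\gamma\ge1$.* Then $s=\Delta+2c>j+2$, so $\mu\ge2s-1>2j+3>j(j+1)$.

This proves (9), and with it the lemma. ∎

### A.2 Proof of Lemma 3.9

We classify the players by rank and reserve some of them to complete nearly winning pools. This device comes from the approximation scheme for bin covering of Csirik et al. [2001].

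Write $\kappa=OPT$ and fix an integer $q\ge6$. Asymptotic notation refers to $\kappa\to\infty$ with $p$ and $q$ fixed. We show that $Y\ge(1-5/q)p\kappa$ with probability $1-o(1)$. Since $q$ is arbitrary, this suffices.

Order the atomic players by nonincreasing stake, appending dummy players of stake $0$ if necessary. Call the first $q\kappa$ players *big*, and let $\delta$ be the smallest stake among them. Call all other players, including the ocean, *fillers*. Every filler has stake at most $\delta$.

Fix a partition into $\kappa$ winning pools. The *deficit* of a pool is $(1-x)_+$, where $x$ is the stake of its big players. Let $F$ be the sum of the deficits. The total stake $F'$ of the fillers is at least $F$.

Discard the $\lceil\kappa/q\rceil$ pools with the most big players, and also the $\lceil\kappa/q\rceil$ pools with the largest deficits. Each remaining pool has at most $q^2$ big players and deficit at most $q F/\kappa$. The discarded pools contain at least $\kappa$ big players, so we can assign a different one to each remaining pool as its *spare*. The big players of a remaining pool, together with its spare, form a *kit*. The deficit of a kit is that of its pool.

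Select each kit with probability $(1-1/q)p$, independently of the other kits and of the sample. With probability $1-o(1)$, the following three statements hold.

1. *At least $(1-4/q)p\kappa$ kits are selected.* There are at least $(1-2/q)\kappa-2$ kits, so this follows from Chebyshev's inequality.

2. *For every $t$, among the first $t$ big players, the number in selected kits exceeds the number in the sample by at most $Z=\lfloor p\kappa/q\rfloor$.* For fixed $t$, the difference has nonpositive mean and variance $O(\kappa)$, since kits have at most $q^2+1$ members. By Chebyshev's inequality, it is at most $p\kappa/(2q)$ at all the $O(1)$ multiples of $\lfloor p\kappa/(2q)\rfloor$ up to $q\kappa$. It changes by at most $1$ when $t$ increases by $1$.

3. *If $\delta<qF/\kappa$, the stake of the sampled fillers is at least the total deficit of the selected kits.* The latter has mean at most $(1-1/q)pF$ and variance at most $qF^2/\kappa$. The former has mean $pF'$ and variance at most $\delta F'\le qF'^2/\kappa$. Chebyshev's inequality applies to both.

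Assume these statements. Among the big players in selected kits, take the first $Z$ and delete their kits. At least $(1-5/q)p\kappa$ selected kits survive. By statement 2, the $i$th big player of the sample comes no later in the order than the $i$th big player of the surviving kits. So we can replace the members of these kits by distinct sampled big players with at least the same stakes.

If $qF/\kappa\le\delta$, each spare covers the deficit of its kit, and every kit is winning.

Otherwise, treat the kits one at a time. Add sampled fillers to the current kit for as long as this is possible without exceeding its deficit. By statement 3, the fillers available at the start of each turn have stake at least that deficit. So the turn ends only when the deficit is met or some filler does not fit. The uncovered part is then at most $\delta$, and the spare covers it.

In both cases the sample contains at least $(1-5/q)p\kappa$ disjoint winning pools. ∎
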